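# Indexed Learning without Dual Sparsity: Sublinear SVM Training and Tight Bounds for High-Dimensional Range Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index built once can spare a learner from rereading a large data set for every model it trains. Existing indexed learners rely on a sparse dual solution, give up convexity to obtain one, and have no sublinear bound on their total I/O. We show that sparsity is unnecessary. For any $N$ samples in the unit ball of dimension $d\le N^{1/4}$, one pass builds an index of linear size. From it, a hinge-loss SVM of norm at most $R$ can be trained for any penalty, class split, fold and feature subset by reading $O(dN^{1-c\Delta^2/R^2})$ words, where $c>0$ is absolute. The solution meets the optimality conditions within $\Delta$ at every sample.

We also prove that the order $\Delta^2/R^2$ is optimal for indexes that store polynomially many subset sums and combine them with nonnegative coefficients. Both results come from determining the cost of approximate halfspace range sums in high dimensions in this model. With $S$ stored sums and tolerance $\varepsilon$, a query needs $N/S^{\Theta(\varepsilon^2)}$ of them.

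**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

When training data reside on disk, the cost of linear classification is mostly the cost of reading them. Block minimization [24] and caching [8] reduce the number of passes, and sampling methods [12] read only part of each sample. All of these still pay at least $N$ per model. Without preprocessing this is unavoidable, since one unread sample can change the solution.

In [22], Yen et al. proposed to organize the data once and reuse the index for parameter tuning, cross-validation, multi-class training and feature selection. Their learner retrieves the samples with nonzero dual variables. On noisy data the hinge loss has linearly many of these [20], so they follow [13] and use a non-convex truncated loss. Their iteration bound depends on the size of the final working set, which is observed to be small but can be $N$. This leaves the basic question open: can an index make the whole of SVM training sublinear, and by how much?

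We answer this for the convex hinge loss, with no assumption of sparsity, separability or randomness of the data. The dual variables outside the working set are tied together in fixed cells instead of being set to zero. A small change of the loss, which keeps it convex, makes a tied solution satisfy the usual stopping rule at every sample. Training on cluster summaries goes back to [23, 17]. What is new here is a worst-case sublinear bound.

The underlying geometric problem is to add up the weights of the points in a halfspace, where points within $\varepsilon$ of the boundary may be counted or not. In low dimensions this is the approximate range searching of Arya and Mount [4]. In high dimensions, Chazelle, Liu and Magen [10] obtain fast queries with space $N^{O(1/\varepsilon^2)}$. Kalavas and Psarros [16] recently obtained near-linear space for Euclidean balls, with a query bound that is sublinear when sublinearly many points lie near the boundary. We remove that condition and give a trade-off between the two extremes.

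We then prove a matching lower bound. Earlier bounds on stored sums [5, 3] concern fixed dimension, and the bound of [1] concerns near neighbor search with very few probes. Our bound shows that summing behaves differently from searching. With quadratic space, one point of a halfspace can be found in time $N^{1-\Omega(\varepsilon)}$ [2], whereas adding up the halfspace takes $N^{1-O(\varepsilon^2)}$ stored sums.

Section 2 introduces the tied loss. Section 3 gives the training algorithm and the index, with the main upper bound in Theorem 3.5. Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

Throughout, $\varepsilon,\Delta,R,u$ are fixed, $N$ is sufficiently large in terms of them, and $O(\cdot)$ outside exponents may depend on them. A word holds one real number.

## 2. TIED LOSS AND RELAXATION

The samples are $x_l\in\mathbb R^d$ with $\|x_l\|\le1$, for $l\in\mathcal D=\{1,\dots,N\}$. Each carries a *tag*, such as its class together with its fold. There are at most $N^{1/5}$ different tags.

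A *task* is chosen after the index is built. It gives each tag a label $\pm1$ and a nonnegative penalty, which the samples inherit as $y_l$ and $C_l$. It also specifies a feature subset, with coordinate projection $P$, and a vector $v$. Writing $z_l=y_lPx_l$ and $\xi_l(w)=1-z_l\cdot w$, the problem is

$$\min_{\|w\|\le R}\ F(w)=\tfrac12\|w\|^2-v\cdot w+\sum_{l\in\mathcal D}C_l\max(\xi_l(w),0).\tag{1}$$

The usual SVM has $v=0$. The linear term arises in block minimization and in the concave-convex procedure.

A pair $(w,\alpha)$ with $\|w\|\le R$ and $0\le\alpha_l\le C_l$ is *$\Delta$-optimal* if

$$(1+\nu)w=v+\sum_l\alpha_lz_l,\qquad \alpha_l=\begin{cases}C_l&\text{if }\xi_l(w)>\Delta,\\0&\text{if }\xi_l(w)<-\Delta,\end{cases}\tag{2}$$

where $\nu\ge0$, and $\nu=0$ unless $\|w\|=R$. For $\nu=0$, this says that every coordinate of the projected dual gradient is at most $\Delta$ in absolute value. Dual solvers use this quantity to decide when to stop [15].

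Condition (2) also bounds the backward error. Replace the margin target $1$ of each sample by the point of $[1-\Delta,1+\Delta]$ nearest to $z_l\cdot w$. Then $w$ is the exact solution of (1) with these targets.

Fix a partition of $\mathcal D$ into *cells*, each contained in one tag, and let $C_G$ be the penalty of cell $G$. For a working set $E\subseteq\mathcal D$, define

$$A_G^E=\sum_{l\in G\cap E}\max(\xi_l-\Delta,0),\qquad B_G^E=\sum_{l\in G\cap E}\max(\xi_l,-\Delta)+\sum_{l\in G\setminus E}\xi_l,$$

$$F_E(w)=\tfrac12\|w\|^2-v\cdot w+\sum_G C_G\max\big(A_G^E(w),B_G^E(w)\big).\tag{3}$$

We call $F_{\mathcal D}$ the *tied objective* and $F_E$ its relaxation. Both are strongly convex. The function $F_E$ is determined by the samples in $E$ and by the size and vector sum of each cell.

The idea is that a cell has two versions of the hinge, with kinks at $\Delta$ and $-\Delta$. When its samples gather near one kink, the maximum in (3) selects the other version, which is linear on them.

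Say that $E$ is *sufficient at $w$* if every cell $G$ not contained in $E$ satisfies two conditions: $|G\setminus E|\ge\frac23|G|$, and the values $\xi_l(w)$ for $l\in G\setminus E$ lie in an interval of length $\Delta/2$.

**Lemma 2.1.** *We have $F_E\le F_{\mathcal D}$ everywhere, with equality at each $w$ where $E$ is sufficient. If such a $w$ minimizes $F_E$ over $\|w\|\le R$, then the multipliers of that problem give a $\Delta$-optimal pair $(w,\alpha)$ in which $\alpha$ is constant on each set $G\setminus E$.*

*Proof.* Termwise, $A_G^E\le A_G^{\mathcal D}$ and $B_G^E\le B_G^{\mathcal D}$, which gives the inequality. Also,

$$B_G^{\mathcal D}-A_G^{\mathcal D}=\sum_{l\in G}\max(-\Delta,\min(\xi_l,\Delta)).\tag{4}$$

Let $E$ be sufficient at $w$, and let $U=G\setminus E$ be nonempty. There are three cases.

- (a) All $l\in U$ have $|\xi_l|\le\Delta$. Then $A_G^E=A_G^{\mathcal D}$ and $B_G^E=B_G^{\mathcal D}$.
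- (b) Some $l\in U$ has $\xi_l>\Delta$. Then all of $U$ has $\xi_l>\Delta/2$, so (4) exceeds $\frac23|G|\frac\Delta2-\frac13|G|\Delta=0$. Hence $B_G^E=B_G^{\mathcal D}>A_G^{\mathcal D}\ge A_G^E$.
- (c) Some $l\in U$ has $\xi_l<-\Delta$. In the same way, $A_G^E=A_G^{\mathcal D}>B_G^{\mathcal D}\ge B_G^E$.

In each case the two maxima agree, so $F_E(w)=F_{\mathcal D}(w)$.

If $w$ minimizes $F_E$, the optimality condition gives the first equation of (2) with

$$\alpha_l=C_G\big((1-\theta_G)a_l+\theta_Gb_l\big)\quad(l\in G\cap E),\qquad \alpha_l=C_G\theta_G\quad(l\in G\setminus E).$$

Here $a_l$ and $b_l$ are subderivatives of $\max(\xi-\Delta,0)$ and $\max(\xi,-\Delta)$ at $\xi_l$. The weight $\theta_G\in[0,1]$ equals $1$ if $B_G^E>A_G^E$ and $0$ if $A_G^E>B_G^E$.

Both $a_l$ and $b_l$ equal $1$ when $\xi_l>\Delta$ and $0$ when $\xi_l<-\Delta$. This proves (2) on $E$. Cases (b) and (c) prove it outside $E$. ∎

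## 3. INDEXED LEARNING

Section 3.1 states what the learner needs from an index and bounds the number of queries. Section 3.2 constructs the index, and Section 3.3 applies it to range sums.

### 3.1 Indexed Descent with Tied Variables

An *$(\varepsilon,n)$-index* consists of a partition into cells, the size and vector sum of each cell, and a query procedure. Given any $q$ with $\|q\|\le1$, the procedure returns a number $e_G$ for each cell and at most $n$ *flagged* samples, such that

$$|q\cdot x_l-e_G|\le\varepsilon\quad\text{for every unflagged }l\in G.\tag{5}$$

Set $\mu=\Delta/8$ and $\varepsilon=\mu/R$, and let $\mathcal B(w_0)=\{w:\|w\|\le R,\ \|w-w_0\|\le\mu\}$. After the query $q=Pw_0/R$, the numbers $\hat\xi_G=1-y_GRe_G$ satisfy

$$|\xi_l(w)-\hat\xi_G|\le\Delta/4\quad\text{for all }w\in\mathcal B(w_0)\text{ and unflagged }l\in G.\tag{6}$$

> **Algorithm 1: Indexed Descent with Tied Variables**
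>
> 1. Set $w\leftarrow0$.
> 2. Set $w_0\leftarrow w$ and query the index with $Pw_0/R$.
> 3. Let $E$ consist of the flagged samples and of every cell more than one third of which is flagged. Read $E$.
> 4. Let $w$ minimize $F_E$ over $\mathcal B(w_0)$.
> 5. If $\|w-w_0\|<\mu$, return $w$ with its multipliers. Otherwise go to step 2.

The analysis uses a known property of minimization over small balls (see [6, 14]), in a form that lets the function change between steps.

**Lemma 3.1.** *Let $\|w_0\|,\|w^\circ\|\le R$. Let $H$ be convex with $H(w^\circ)<H(w)$ for all $w\in\mathcal B(w_0)\setminus\{w^\circ\}$, and let $w^+$ minimize $H$ over $\mathcal B(w_0)$. If $\|w^+-w_0\|<\mu$, then $w^+=w^\circ$. Otherwise,*

$$\|w^+-w^\circ\|^2\le\|w_0-w^\circ\|^2-\mu^2.$$

*Proof.* The claims are immediate if $w^+=w^\circ$. Otherwise $H<H(w^+)$ on the segment $(w^+,w^\circ]$. This segment lies in the ball of radius $R$, so all its points are farther than $\mu$ from $w_0$. Hence $\|w^+-w_0\|=\mu$ and $(w^+-w_0)\cdot(w^\circ-w^+)\ge0$. Expanding $\|w^\circ-w_0\|^2$ finishes the proof. ∎

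**Theorem 3.2.** *Algorithm 1 stops after at most $64R^2/\Delta^2+1$ iterations, each with $|E|\le3n$, and returns a $\Delta$-optimal pair.*

*Proof.* Step 3 gives $|E|\le3n$. By (6), $E$ is sufficient throughout $\mathcal B(w_0)$. Let $w^\circ$ be the unique minimizer of $F_{\mathcal D}$ over $\|w\|\le R$. For $w\in\mathcal B(w_0)\setminus\{w^\circ\}$, Lemma 2.1 gives

$$F_E(w^\circ)\le F_{\mathcal D}(w^\circ)<F_{\mathcal D}(w)=F_E(w).$$

By Lemma 3.1, each iteration that does not stop lowers $\|w-w^\circ\|^2$ by at least $\mu^2$. This quantity starts at most $R^2$, which bounds the number of iterations. At the last one, the constraint $\|w-w_0\|\le\mu$ is inactive. So $w$ minimizes $F_E$ over $\|w\|\le R$, and Lemma 2.1 applies. ∎

The same index gives the exact solution at a cost that depends only on the samples near the margin. The other support vectors, which truncation was meant to remove, need not be read.

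**Theorem 3.3.** *Suppose all nonzero penalties equal $C$. Let $w^*$ solve (1), and let $k$ be a given upper bound on the number of samples with $|\xi_l(w^*)|\le\Delta$. Then $w^*$ can be found with at most $64R^2/\Delta^2+1$ queries, reading at most $n+2k$ samples after each.*

*Proof.* Ignore samples with zero penalty. After querying at $w_0$, let $Z$ be the set of unflagged samples in cells with $|\hat\xi_G|\le\Delta/4$. On $\mathcal B(w_0)$, (6) shows that $|\xi_l|\le\Delta/2$ for $l\in Z$, and that every other unflagged $\xi_l$ has the sign of its $\hat\xi_G$.

If $|Z|\le2k$, read $Z$ and set $H=F$. Otherwise set

$$H=F-\frac C2\sum_{l\in Z}|\xi_l|.$$

This replaces $\max(\xi_l,0)$ by $\xi_l/2$ on $Z$, so $H$ is convex. In both cases, $H$ is determined on $\mathcal B(w_0)$ by the cell sums and at most $n+2k$ samples.

In the second case, for all $w\in\mathcal B(w_0)$,

$$\sum_{l\in Z}|\xi_l(w^*)|\ge(|Z|-k)\Delta>|Z|\Delta/2\ge\sum_{l\in Z}|\xi_l(w)|.$$

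So in both cases $H$ satisfies the hypothesis of Lemma 3.1 with $w^\circ=w^*$. Run Algorithm 1 with $H$ in place of $F_E$, and count iterations as before. ∎

### 3.2 Building the Index

A short hash code estimates an inner product well for all but a polynomially small fraction of the samples. The difficulty is to find the exceptions without reading the rest. We find them as the samples on which independent codes disagree.

**Theorem 3.4.** *Let $0<\varepsilon<1$, $\kappa=\varepsilon^2/300$ and $d\le N^{1/4}$. One pass, with $O(d\sqrt N)$ words of memory, builds a structure of $O(Nd)$ words. With probability at least $1-2/N$, it is an $(\varepsilon,24N^{1-\kappa})$-index with $O(N^{9/10})$ cells, and every query takes time $O(dN^{1-\kappa})$.*

*Proof.* **Sketches.** Pad a sample to $(x,\sqrt{1-\|x\|^2},0)$ and a query to $(q,0,\sqrt{1-\|q\|^2})$. These are unit vectors with inner product $q\cdot x$.

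A sketch $h$ records the signs of the inner products with $b$ independent Gaussian vectors. Each bit of $h(x)$ differs from that of $h(q)$ with probability equal to their angle divided by $\pi$ [9]. If $m$ bits differ, estimate $q\cdot x$ by $e=\cos(\pi m/b)$. Hoeffding's inequality gives

$$\Pr\big[|e-q\cdot x|>\eta\big]\le2\exp(-2b\eta^2/\pi^2).\tag{7}$$

Call an estimate *accurate* if its error is at most $\eta$. Take $\eta=\varepsilon/4$ and $b=\lfloor\frac15\log_2N\rfloor$. Since $40\pi^2\ln2<300$, the bound (7) is at most $N^{-\kappa}$.

**Construction.** Read the data in consecutive chunks of at most $M=\lceil\sqrt N\rceil$ samples, all but the last of size exactly $M$. For each chunk, draw independent sketches $h_0,\dots,h_J$, where $J=d+\lceil8/\kappa\rceil$.

A cell consists of the samples of a chunk that share a tag and a value of $h_0$. For each $j\ge1$, table $j$ of the chunk lists its sample identifiers, bucketed by $(h_0,h_j)$. A chunk has at most $N^{2/5}$ cells and at most $N^{2/5}$ buckets per table. Its sketches take $O(d^2\log N)$ words, so the whole chunk takes $O(dM)$ words.

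**Query.** Round each coordinate of $q$ toward zero to a multiple of $\eta/\sqrt d$, obtaining $q'$ with $\|q-q'\|\le\eta$. Let $e_j(l)$ be the estimate of $q'\cdot x_l$ from $h_j$. Return the common value of $e_0$ on each cell as $e_G$.

Sample $l$ *disagrees* in table $j$ if $|e_0(l)-e_j(l)|>2\eta$. This depends only on its bucket. Scan the bucket headers, list the contents of the disagreeing buckets, and flag the samples that disagree in more than $J/2$ tables.

**Correctness.** As in [11], we handle all queries at once by a union bound. The possible $q'$ correspond to integer vectors of $\ell_1$-norm at most $d/\eta$. There are at most $(2e(1+1/\eta))^d\le(28/\varepsilon)^d$ of them.

For fixed $q'$ and $l$, the probability that at least half of $e_1(l),\dots,e_J(l)$ are inaccurate is at most

$$2^JN^{-\kappa J/2}\le N^{-\kappa J/4}\le N^{-2}(28/\varepsilon)^{-d}.$$

With probability at least $1-1/N$, this happens for no pair $(q',l)$. An unflagged sample then has a table $j$ in which it does not disagree and $e_j(l)$ is accurate. Hence $|e_0(l)-q\cdot x_l|\le2\eta+\eta+\eta=\varepsilon$, which is (5).

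**Cost.** For fixed $q'$, let $Y$ count the disagreeing pairs $(l,j)$. A disagreement requires one of two estimates to be inaccurate, so $\mathbb EY\le2JN^{1-\kappa}$.

The variable $Y/(JM)$ is a sum over chunks of independent terms in $[0,1]$. By the Chernoff bound, such a sum reaches a value $r$ that is at least six times its mean with probability at most $2^{-r}$. Take $r=12N^{1-\kappa}/M\ge N^{0.49}$. There are only $\exp(O(N^{1/4}))$ vectors $q'$. So with probability at least $1-1/N$, all of them have $Y\le12JN^{1-\kappa}$.

At most $2Y/J\le24N^{1-\kappa}$ samples are then flagged. Sketching the query and scanning the headers take $O(dN^{9/10}\log N)$ time, and listing the buckets takes $O(Y)$. ∎

Theorems 3.2 and 3.4 together give the main upper bound.

**Theorem 3.5.** *Let $0<\Delta\le R$ and $d\le N^{1/4}$, and put $Q=N^{1-\Delta^2/(19200R^2)}$. For any data set, one pass builds an index of $O(Nd)$ words such that, with probability at least $1-2/N$, the following holds for all tasks simultaneously. Algorithm 1 returns a $\Delta$-optimal pair after reading $O(dQ)$ words and solving at most $64R^2/\Delta^2+1$ convex programs, each on $O(Q)$ vectors.*

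The dual solution is returned as one value per cell and one per sample of the last working set. Since the guarantee covers all tasks, a task may depend on the results of earlier ones.

### 3.3 Range Sums

Now let each sample carry a weight. An *$\varepsilon$-approximate range sum* for the query $(q,a)$, where $\|q\|\le1$, is the sum of the weights with coefficients $\alpha\in[0,1]^N$ satisfying

$$\alpha_l=1\ \text{ if }q\cdot x_l<a-\varepsilon,\qquad \alpha_l=0\ \text{ if }q\cdot x_l>a+\varepsilon.\tag{8}$$

A *block* is a set of samples whose sum is stored. A family of blocks *answers the query with $Q$ blocks* if some such $\alpha$ is a nonnegative combination of at most $Q$ block indicators. Disjoint unions are a special case.

**Theorem 3.6.** *Let $u\ge1$, and let $\varepsilon,\kappa,d$ be as in Theorem 3.4. There is a randomized structure with $O(N^u)$ blocks and $O(N^u+Nd)$ words that answers any fixed query, with probability at least $0.9$, using*

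$$Q=O\big((1+N^{1-u\kappa/2})\log N\big)$$

*disjoint blocks. They are found in time $O(dQ)$.*

*Proof.* For $u\le2$, use Theorem 3.4. Order each cell arbitrarily and let its dyadic intervals be the blocks. Select the unflagged samples of the cells with $e_G\le a$, and the flagged samples with $q\cdot x_l\le a$. By (5), this set satisfies (8). The flagged samples cut the cells into $O(N^{1-\kappa})$ intervals, each a union of $O(\log N)$ blocks.

For $u>2$, use a single chunk and no rounding, with $\eta=\varepsilon/3$, $J=\lceil8/\kappa\rceil$ and $b=\lfloor\frac{u-1}2\log_2N\rfloor$. Then (7) is at most $N^{-u\kappa}$. For each possible value of $h_0(q)$, sort the samples by $e_0$ and store the dyadic intervals. For each $j$ and each possible pair $(h_0(q),h_j(q))$, store the list of disagreeing samples. This takes $O(4^bN)=O(N^u)$ words.

Flag samples as before. The same majority argument shows that, with probability at least $1-1/N$, every unflagged sample has $|e_0-q\cdot x_l|\le\varepsilon$. By Markov's inequality, there are $O(N^{1-u\kappa})$ disagreements with probability at least $0.95$. Answer with the prefix $\{e_0\le a\}$, treating the flagged samples individually. ∎

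The same dyadic intervals express the dual solution of Theorem 3.5 as a nonnegative combination of $O(Q\log N)$ out of $O(N)$ fixed blocks.

Theorem 3.6 also covers the problem of [16] in any dimension. There, points within distance $1$ of $q$ must be counted, and points beyond $1+\varepsilon$ must not. Random Fourier features [19] map points to unit vectors of dimension $O(\varepsilon^{-2}\log N)$. For a fixed query, all inner products are within $\varepsilon/10$ of $e^{-\|x-q\|^2/2}$ with high probability. Since $e^{-1/2}-e^{-(1+\varepsilon)^2/2}\ge0.47\varepsilon$, tolerance $\varepsilon/10$ suffices. We obtain near-linear space and query time $\tilde O(d+N^{1-\Omega(\varepsilon^2)})$, however many points lie near the boundary.

## 4. LOWER BOUND

We now show that the exponent in Theorem 3.6 has the right order in both $\varepsilon$ and $u$. The blocks may be arbitrary sets chosen with full knowledge of the data, and finding them is free.

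**Theorem 4.1.** *There is an absolute constant $c_1$ with the following property. For every $0<\varepsilon<1$, $u\ge1$ and sufficiently large $N$, there are $N$ unit vectors in dimension $O(u\log N)$ such that, if a family of at most $N^u$ blocks answers the query $(q,2\varepsilon)$ with $Q$ blocks for at least half of all unit vectors $q$, then*

$$Q\ge N^{1-c_1u\varepsilon^2}.$$

Averaging over the random choices extends the bound to randomized structures.

The proof has three steps. First, a block used by a query contains no point far on the excluded side. Since no point is counted more than once, most pieces of the blocks used contain no point far on the included side either. Second, symmetrization turns these two constraints into a narrow symmetric slab for each point of a piece. Third, for random data, every large set of such slabs has a negligible intersection. Using the opposite tail in this way is inspired by the Gap-Hamming lower bound of Chakrabarti and Regev [7].

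Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $g\sim\gamma$. We use three standard facts.

- **(G1)** For convex sets $K,K'$ and $0\le t\le1$, $\gamma(tK+(1-t)K')\ge\gamma(K)^t\gamma(K')^{1-t}$ [18].
- **(G2)** An $L$-Lipschitz function of $g$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2L^2)}$, and likewise for falling below it [21].
- **(G3)** $\Pr\big[\,|\|g\|^2/d-1|\ge r\,\big]\le2e^{-dr^2/8}$ for $0<r<1$ [21].

The first lemma says that a random slab almost always removes a noticeable part of a symmetric convex set, even one of exponentially small measure.

**Lemma 4.2.** *There are absolute constants $c_0,\Lambda_0>0$ such that the following holds for $\Lambda_0\le\Lambda\le\sqrt d/50$. Let $K=-K$ be convex with $\gamma(K)\ge e^{-c_0d}$, and let $x$ be a uniform unit vector. With probability at least $1-e^{-c_0d}$,*

$$\gamma\big(K\cap\{w:|w\cdot x|>0.6\Lambda\}\big)\ge e^{-0.3\Lambda^2}\gamma(K).$$

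*Proof.* Put $\delta=1/2500$, $c_0=\delta^2/64$, $\tau=0.7\Lambda$ and $\sigma=\tau/\sqrt d$, so that $\sigma^2\le\delta$. A large $\Lambda_0$ makes both $\tau$ and $d$ large.

Let $\gamma_K$ be $\gamma$ conditioned on $K$. Put $M(y)=\mathbb E_{\gamma_K}e^{y\cdot w}$, and let $\gamma_y$ have density $e^{y\cdot w}/M(y)$ with respect to $\gamma_K$. Define

$$f(y)=-\ln\frac{\gamma(K-y)}{\gamma(K)}=\tfrac12\|y\|^2-\ln M(y).$$

The function $f$ is convex by (G1), is even, and vanishes at $0$. Hence $f\ge0$. Its derivatives are

$$\nabla f(y)=y-\mathbb E_{\gamma_y}w,\qquad \nabla^2f(y)=I-\operatorname{Cov}_{\gamma_y}(w).$$

It follows that $\operatorname{Cov}_{\gamma_y}(w)\preceq I$ and $\nabla^2f\preceq I$. The latter gives $0\le f(y-\nabla f(y))\le f(y)-\frac12\|\nabla f(y)\|^2$. So $\phi=\sqrt{2f}$ satisfies $\|\nabla f\|\le\phi$ and is $1$-Lipschitz.

**The value $\phi(\tau x)$ is usually small.** By (G3),

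$$\gamma_K\{\|w\|^2\le(1-\delta/2)d\}\le2e^{-\delta^2d/32+c_0d}=2e^{-c_0d}.$$

Hence $\mathbb E_{\gamma_K}\|w\|^2\ge(1-\delta)d$.

The average $\mathbb E\,\gamma(K-\sigma g)$ is the measure of $K$ under the centered Gaussian of covariance $(1+\sigma^2)I$. Jensen's inequality therefore gives

$$\mathbb E\,e^{-f(\sigma g)}=(1+\sigma^2)^{-d/2}\,\mathbb E_{\gamma_K}\exp\frac{\sigma^2\|w\|^2}{2(1+\sigma^2)}\ge\exp\Big(-\frac{\sigma^2d}2\Big(1-\frac{1-\delta}{1+\delta}\Big)\Big)\ge e^{-\delta\tau^2}.$$

Let $m=\mathbb E\,\phi(\sigma g)$. Splitting on whether $\phi(\sigma g)\le m/2$ and applying (G2) shows that the left side is at most $2e^{-m^2/8}$. Thus $m\le3\sqrt\delta\,\tau$.

By (G2) and (G3), except with probability $3e^{-\delta d/8}\le e^{-c_0d}$, we have both $\phi(\sigma g)\le4\sqrt\delta\,\tau$ and $|\|g\|/\sqrt d-1|\le\sqrt\delta$. Take $x=g/\|g\|$. Then $\|\tau x-\sigma g\|\le\sqrt\delta\,\tau$, and so

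$$\phi(\tau x)\le5\sqrt\delta\,\tau=\tau/10.\tag{9}$$

**Change of measure.** Assume (9). Under $\gamma_{\tau x}$, the variable $w\cdot x$ has mean $\tau-x\cdot\nabla f(\tau x)\in[0.9\tau,1.1\tau]$ and variance at most $1$. By Chebyshev's inequality, the event

$$T=\{0.9\tau-2\le w\cdot x\le1.1\tau+2\}$$

has $\gamma_{\tau x}(T)\ge3/4$. Also $\ln M(\tau x)\ge\tau^2/2-\tau^2/200$. Therefore

$$\gamma_K(T)\ge\tfrac34M(\tau x)e^{-\tau(1.1\tau+2)}\ge\tfrac34e^{-0.605\tau^2-2\tau}\ge e^{-0.3\Lambda^2},$$

because $0.605\cdot0.49<0.3$. On $T$ we have $w\cdot x\ge0.63\Lambda-2>0.6\Lambda$. ∎

For the rest of the section, set

$$d=\lceil4u\ln N/c_0\rceil,\qquad\Lambda=20\varepsilon\sqrt d,\qquad s=\lceil e^{0.4\Lambda^2}\rceil.$$

For a set $A$ of samples, let $K_A=\{w:|w\cdot x_l|\le0.6\Lambda\text{ for all }l\in A\}$.

**Lemma 4.3.** *If $\varepsilon\le1/1000$, there are unit vectors $x_1,\dots,x_N$ such that $\gamma(K_A)<N^{-4u}$ for every set $A$ of $s$ samples.*

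*Proof.* Choose the vectors independently and uniformly. Fix $A$, and intersect its slabs one at a time to obtain $\mathbb R^d=K_0\supseteq\dots\supseteq K_s=K_A$.

Put $p=e^{-0.3\Lambda^2}$. Call step $j$ *idle* if $\gamma(K_{j-1})\ge e^{-c_0d}$ and $\gamma(K_j)>(1-p)\gamma(K_{j-1})$. By Lemma 4.2, given the earlier steps, step $j$ is idle with probability at most $e^{-c_0d}\le N^{-4}$.

If $\gamma(K_A)\ge e^{-c_0d}$, then at most $c_0d/p\le s/2$ steps are not idle. The probability that at least $s/2$ steps are idle is at most $2^sN^{-2s}$. There are at most $N^s$ sets $A$. So with probability at least $1-(2/N)^s$, all of them have $\gamma(K_A)<e^{-c_0d}\le N^{-4u}$. ∎

*Proof of Theorem 4.1.* At least one block is needed, since $q\cdot x_1<\varepsilon$ for more than half of all $q$. We will have $c_1\ge10^6$, so we may assume $\varepsilon\le1/1000$. Take the vectors of Lemma 4.3, and suppose that $Q\le N/(10s)$.

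Draw $w\sim\gamma$ and set $q=w/\|w\|$. Let $W$ be the event that $q$ is answered and $\|w\|\le\frac43\sqrt d$. Then $\gamma(W)\ge\frac12-o(1)$.

On $W$, choose an answer $\alpha=\sum_Gc_G\mathbf 1_G$ using nonempty blocks. Condition (8) takes finitely many forms, so the choice can be made measurable. Since $\alpha\le1$, each $c_G\le1$. By Chebyshev's inequality, $\Pr[q\cdot x_l\ge\varepsilon]\le1/(\varepsilon^2d)=o(1)$ for each $l$. Hence

$$\mathbb E\Big[\mathbf 1_W\sum_Gc_G|G|\Big]=\mathbb E\Big[\mathbf 1_W\sum_l\alpha_l\Big]\ge\big(\tfrac12-o(1)\big)N.\tag{10}$$

Independently of $w$, split every block into *pieces* of $s$ samples and a remainder of fewer than $s$. We divide the left side of (10) into three parts.

1. The remainders contribute at most $Qs\le N/10$.
2. A piece containing a sample with $w\cdot x_l<-\Lambda$ is charged to one such sample. Each sample receives at most $s\sum_{G\ni l}c_G=s\alpha_l\le s$. These pieces therefore contribute at most $sNe^{-\Lambda^2/2}=o(N)$.
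3. The other pieces must then contribute at least $N/4$.

Every sample in a block with $c_G>0$ has $q\cdot x_l\le3\varepsilon$, and so $w\cdot x_l\le4\varepsilon\sqrt d=\Lambda/5$. A piece $A$ thus contributes to the third part only when $w$ lies in the convex set

$$B_A=\{w:-\Lambda\le w\cdot x_l\le\Lambda/5\text{ for all }l\in A\}.$$

This gives $s\sum_A\gamma(B_A)\ge N/4$. There are at most $N^u\cdot N/s$ pieces, so one of them has $\gamma(B_A)\ge N^{-u}/4$.

Finally, $\frac12B_A+\frac12(-B_A)\subseteq K_A$, because $\frac12(\Lambda+\Lambda/5)=0.6\Lambda$. By (G1),

$$\gamma(K_A)\ge\gamma(B_A)\ge N^{-u}/4,$$

which contradicts Lemma 4.3. Therefore $Q>N/(10s)\ge Ne^{-160\varepsilon^2d}/20$, and $c_1=900/c_0$ suffices. ∎

The bound carries over to training.

**Corollary 4.4.** *Let $0<\Delta\le1/4$, $R\ge3$ and $u\ge1$. There is a data set of dimension $O(u\log N)$ such that, for any family of at most $N^u$ blocks, some task has no $\Delta$-optimal dual solution that is a nonnegative combination of fewer than $N^{1-36c_1u\Delta^2/R^2}$ blocks.*

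*Proof.* Put $\varepsilon=6\Delta/R$ and take the vectors $x_l$ of Theorem 4.1. Use the samples $z_l=(x_l,1)/\sqrt2$, all with label $+1$ and penalty $C=\Delta/N$. For a unit vector $q$, consider the task with all features and

$$v=\sqrt2\,(Rq/3,\ 1-4\Delta).$$

Then $\|v\|\le2R/3$ and $z_l\cdot v=1+(2\Delta/\varepsilon)(q\cdot x_l-2\varepsilon)$.

In any $\Delta$-optimal pair, $\|\sum_l\alpha_lz_l\|\le\Delta$. This forces $\nu=0$ and $\|w-v\|\le\Delta$. By (2), $\alpha_l=C$ when $q\cdot x_l<\varepsilon$, and $\alpha_l=0$ when $q\cdot x_l>3\varepsilon$. So $\alpha/C$ answers the query $(q,2\varepsilon)$, and Theorem 4.1 applies. ∎

## 5. DISCUSSION AND CONCLUSION

A reusable index makes the I/O of convex SVM training sublinear on arbitrary data. The dual solution need not be sparse: within the stopping tolerance, it can always be taken constant on fixed cells apart from sublinearly many samples. For any fixed polynomial number of stored sums, the worst-case number needed to assemble that solution is $N^{1-\Theta(\Delta^2/R^2)}$.

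The scope of the results is as follows.

- **Computation.** We treat the in-memory convex programs as solved exactly. The objective in Algorithm 1 can be evaluated in $O(dQ)$ operations, so the ellipsoid method takes $Q\cdot\mathrm{poly}(d)$ operations per bit of precision.
- **Model.** The lower bound concerns nonnegative combinations of stored sums. It does not cover schemes that exploit cancellation, or learners that return only an approximate primal vector.
- **Truncated loss.** A concave-convex step for the ramp loss has the form (1), with $v$ given by a range sum over the current outliers. Each step can therefore be carried out with tolerance $\Delta$ at both kinks. We do not bound the number of such steps.
- **Constants.** The bounds are asymptotic, the constants in the two exponents are far apart, and we report no experiments. Determining the exact constant remains open.
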